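# Classification stability measures the accuracy of inner-product classifiers on high-dimensional, well-conditioned log-concave classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Classification stability, the correlation between two classifiers fitted to independent samples, has been proposed for tuning when no absence is ever observed. This article relates it to accuracy. We assume that, after a common linear map, each class has a log-concave density with condition number at most $K$. We also assume that the fitted classifier sees a new point only through its inner products with the $n$ training points, where $n$ is at most half the effective dimension $d_*$. Whatever the fitting procedure, its stability $s$ and its expected correlation $c$ with the true label then satisfy

$$1-s\le 1-c^2\le(1+72K^4\gamma)(1-s),\qquad \gamma=n(1+\Delta^2)/d_*,$$

where $\Delta$ measures the size of the class means. The reason is that, for small $\gamma$, independent fits are nearly independent given the label. For distance-based classifiers on classes that are well conditioned in the original coordinates, near independence holds given the label and the norm of the point, and the norm cannot be omitted. As an application, when $\gamma\to0$, three inner-product fits that beat chance by a fixed amount give consistent estimates of the prevalence and of the generalization errors of finitely many arbitrary classifiers, from unlabeled validation data.

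**Key words:** Conditional independence, High dimension, Log-concavity, Presence-only data, Stability, Tuning

## 1 Introduction

A presence-only dataset contains some records known to be positive and a background sample with no labels. Such data arise in ecology (Ward et al., 2009), text classification and gene annotation. Many classifiers can be fitted to them, but choosing among the fits is hard, because a false positive can never be recognized.

Held-out presence records give partial help. The criterion of Lee and Liu (2003) uses them without the prevalence, but it does not estimate the generalization error (GE), and it is noisy when the records are few. Rankings by other standard measures can change with the assumed prevalence (Claesen et al., 2015). Without distributional assumptions, no learner ignorant of the prevalence can match the best candidate (Mansouri and Ben-David, 2025).

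Wang and Fang (2013) took another route. They fit an algorithm twice and select the tuning parameter for which the two fits are most correlated on background data. In their experiments high stability went together with low GE. Their theorem, however, concerns recovery of the most stable parameter, and does not say whether that parameter classifies well.

Related work leaves this question open. Disagreement bounds the error from below (Madani, Pennock and Flake, 2004), whereas tuning needs a bound from above. Instability has been computed for particular methods, such as $k$-means (Shamir and Tishby, 2008), nearest neighbors (Sun, Qiao and Cheng, 2016) and random feature regression (Lee et al., 2023), and stable methods can be wrong (Ben-David, von Luxburg and Pál, 2006). Disagreement equals error under a calibration hypothesis (Jiang et al., 2022). Agreement also reveals accuracy if the classifiers are independent given the label (Dawid and Skene, 1979; Dasgupta, Littman and McAllester, 2001; Jaffe, Nadler and Kluger, 2015). That independence is taken as an assumption, and is usually motivated by giving the classifiers separate sets of features (Blum and Mitchell, 1998).

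Our main contribution is to prove approximate conditional independence for classifiers that use the same features. It holds for well-conditioned log-concave classes when the dimension is large relative to the sample size and the squared signal size. One classifier may be arbitrary. The other must depend on a new point only through inner products with an independent training sample. No loss function, optimality, calibration or consistency is assumed. In this regime the stability of an inner-product algorithm is asymptotically its squared expected correlation with the unobserved label. Given three informative fits, the GE itself can be estimated. The main tool is a dimension-free bound on how much of the variance of a function a random linear projection can explain.

Section 2 gives the setting. Section 3 relates stability to accuracy, and Section 4 treats estimation of the GE and tuning. Section 5 shows by examples which restrictions are needed. Section 6 is a summary, and the proofs are in the Appendix.

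## 2 Presence-only data and inner-product algorithms

Let $(X,Y)\in\mathbf R^d\times\{-1,1\}$. Write $r_y=P(Y=y)\in(0,1)$, so that $r_1$ is the prevalence, and let $P_y$ be the law of $X$ given $Y=y$. A training sample $\mathcal S=(X_1,\dots,X_n)$ consists of $n_l$ presence records from $P_1$ and $n-n_l$ background records from the law of $X$, all independent. The results hold equally if each $X_i$ comes from any mixture of the two classes, with or without its label.

*Assumption 1.* Given $Y=y$, $X=\mu_y+\Sigma^{1/2}Z_y$. Here $\Sigma$ is positive definite with largest eigenvalue 1, and $Z_y$ has mean zero and density $e^{-U_y}$, with $U_y\in C^2$ and $I\preceq\nabla^2U_y\preceq KI$.

The classes need not be Gaussian, have independent coordinates, or share a shape. The normalization of $\Sigma$ only fixes the unit of measurement. Put

$$d_*=\operatorname{tr}(\Sigma^2),\qquad \Delta^2=\max_y\mu_y^T\Sigma\mu_y,\qquad \gamma=\frac{n(1+\Delta^2)}{d_*},\qquad \eta=72K^4\gamma .$$

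Small $\gamma$ is a form of the high dimension, low sample size regime of Hall, Marron and Neeman (2005).

**Definition 1** *(Inner-product algorithm) Let $\mathcal G(\mathcal S)$ be the set of functions $x\mapsto G(X_1^Tx,\dots,X_n^Tx)$ with $G$ measurable. An algorithm $\phi$, possibly randomized, is an inner-product algorithm if its fit $\hat\phi:\mathbf R^d\to\{-1,1\}$ always belongs to $\mathcal G(\mathcal S)$.*

The function $G$ may depend on the sample in any measurable way. The definition covers the naive, iterative, transductive and efficient semi-supervised support vector machines considered by Wang and Fang, with a linear, polynomial or other inner-product kernel. Class balance constraints and local optima only change the coefficients of the kernel expansion, so they are covered too. If the algorithm centers the data, the origin used to define $\Delta$ may be placed anywhere. The Gaussian kernel is treated in Section 3.2.

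Below, $E$ averages over training samples and any randomization. The symbols cov and corr refer to a new pair $(X,Y)$ with the fits held fixed, and a subscript $y$ means that $X\sim P_y$. Correlation with a constant is zero. For fits $\hat\phi,\hat\phi^*$ to independent samples, define

$$s(\phi)=E\operatorname{corr}(\hat\phi(X),\hat\phi^*(X)),\qquad c(\phi)=E\operatorname{corr}(\hat\phi(X),Y).$$

The first is the classification stability of Wang and Fang. The second is the expected Matthews correlation, a standard measure of accuracy. Finally, $GE(f)=P(f(X)\ne Y)$.

## 3 Accuracy via classification stability

### 3.1 Inner-product algorithms

The first result says that, for small $\gamma$, a function chosen in advance is nearly uncorrelated within each class with everything in $\mathcal G(\mathcal S)$.

**Theorem 1** *Suppose Assumption 1 holds and $n\le d_*/2$. For $y=\pm1$ and every fixed $f\in L^2(P_y)$,*

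$$E\sup_{g\in\mathcal G(\mathcal S)\cap L^2(P_y)}\operatorname{corr}_y^2(f,g)\le\frac{\eta}{1+\eta}.$$

The function $f$ may be a classifier fitted to other data by any method. It may also be a product of several such classifiers, so the theorem controls joint dependence as well as pairwise dependence.

Let $D(\phi)=P(\hat\phi(X)\ne\hat\phi^*(X))$ and $e_y=P(\hat\phi(X)\ne y\mid Y=y)$, where both probabilities include the training samples.

**Theorem 2** *Suppose Assumption 1 holds and $n\le d_*/2$. Every inner-product algorithm satisfies*

$$1-s(\phi)\le1-c(\phi)^2\le(1+\eta)\{1-s(\phi)\},\tag{1}$$

$$D(\phi)\le2\sum_yr_ye_y(1-e_y)\le(1+\eta)D(\phi).\tag{2}$$

*Consequently, if $\lambda_s$ maximizes $s(\phi_\lambda)$ over any family of inner-product algorithms, then*

$$1-c(\phi_{\lambda_s})^2\le(1+\eta)\inf_\lambda\{1-c(\phi_\lambda)^2\}.\tag{3}$$

For fixed $K$, the leading constant in the oracle inequality (3) tends to one as $\gamma\to0$. There is no additive remainder, so the bound remains informative for very accurate candidates. Stability cannot distinguish a classifier from its negative, and the sign must come from the presence records.

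The limiting identity $s=c^2$ is the classical relation between reliability and correlation with the truth under independent measurement errors (Spearman, 1904). Theorem 1 supplies that independence. By (2), when $\eta$ and both $e_y$ are small, the disagreement is about twice the expected GE. This differs from the calibrated case of Jiang et al. (2022), where the two are equal.

### 3.2 Distance-based algorithms

A Gaussian-kernel or nearest-neighbor fit depends on $x$ through the distances $|x-X_i|$. It is therefore a function of $(\Pi x,|x|)$, where $\Pi$ is the orthogonal projection onto the span of $\mathcal S$. The same holds for every deterministic algorithm that commutes with orthogonal maps. For such fits, the norm is the only additional source of dependence.

**Theorem 3** *Suppose Assumption 1 holds with $\Sigma=I$. There is a constant $C_K$, depending only on $K$, such that for $y=\pm1$ and every fixed $f$ with $|f|\le1$,*

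$$E\,E_y\Big|E_y\big[f\,\big|\,\Pi X,|X|\big]-E_y\big[f\,\big|\,|X|\big]\Big|\le C_K\sqrt\gamma.\tag{4}$$

*In particular, let $\hat\phi^*$ be a classifier that is a function of $(\Pi x,|x|)$, and let $\hat\phi$ be any classifier independent of $\mathcal S$. If $m$ and $m^*$ are their conditional means given $(Y,|X|)$, then*

$$E\big|\operatorname{cov}(\hat\phi,\hat\phi^*)-\operatorname{cov}(m,m^*)\big|\le C_K\sqrt\gamma.\tag{5}$$

Thus the stability of a distance-based algorithm rewards dependence on the label and on the norm. Example 3 shows that the norm alone can produce stability tending to one.

## 4 Tuning without absence data

### 4.1 Tuning criterion

Theorem 1 restricts only one of the two classifiers being compared. An inner-product fit can therefore serve as a noisy label for any other classifier, including a Gaussian-kernel machine, a tree ensemble or a neural network. Three such fits reveal the noise level. The moment equations used below are the standard ones for a latent class model; see Jaffe et al. (2015).

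*Algorithm 1:*

*Step 1.* Set aside three disjoint training blocks of size $n$ and a validation block of $N$ background records. Fit an inner-product algorithm to each training block, giving reference classifiers $g_1,g_2,g_3$. Their signs may be chosen using all the presence records.

*Step 2.* Fit candidates $f_1,\dots,f_M:\mathbf R^d\to\{-1,1\}$ by any methods, using neither the first training block nor the validation block.

*Step 3.* On the validation block, compute the covariances $\hat C_{ij}$ of $g_i$ and $g_j$, and the mean $\hat C_{123}$ of the product of the three centered references. Compute also the mean $\hat m_\lambda$ of $f_\lambda$ and its covariance $\hat H_\lambda$ with $g_1$.

*Step 4.* Put

$$\hat t=\Big(\frac{\hat C_{12}\hat C_{13}}{\hat C_{23}}\Big)^{1/2},\qquad \hat\tau=\frac{\hat C_{123}}{(\hat C_{12}\hat C_{13}\hat C_{23})^{1/2}},\qquad \hat b=\frac{-\hat\tau}{(4+\hat\tau^2)^{1/2}},$$

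$$\hat r_1=\frac{1+\hat b}2,\qquad \widehat{GE}_\lambda=\frac12\Big\{1-\hat b\,\hat m_\lambda-(1-\hat b^2)^{1/2}\,\hat H_\lambda/\hat t\Big\}.$$

Truncate the estimates to $[0,1]$, and set them to $1/2$ if some $\hat C_{ij}\le0$. Select $\hat\lambda\in\operatorname{argmin}_\lambda\widehat{GE}_\lambda$.

### 4.2 Consistency

The references must be informative, but their errors need not be small. Let $t(f)=\operatorname{cov}(f,Y)/\operatorname{sd}(Y)$, and let $\mathcal E_\beta$ be the event that $t(g_j)\ge\beta$ for $j=1,2,3$.

**Theorem 4** *Suppose Assumption 1 holds and $n\le d_*/2$. For every $\beta>0$ there is a constant $C_\beta$, depending only on $\beta$, such that*

$$E\Big[1_{\mathcal E_\beta}\Big\{|\hat r_1-r_1|+\max_\lambda\big|\widehat{GE}_\lambda-GE(f_\lambda)\big|\Big\}\Big]\le C_\beta\Big\{\sqrt{M\eta}+\sqrt{\frac{\log(2M)}N}\Big\},$$

*where $E$ also averages over the validation block. The quantity $E[1_{\mathcal E_\beta}\{GE(f_{\hat\lambda})-\min_\lambda GE(f_\lambda)\}]$ is at most twice the right side.*

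For fixed $K$, $M$ and $\beta$, the selected classifier is thus asymptotically as accurate as the best candidate whenever $\gamma\to0$, $N\to\infty$ and $P(\mathcal E_\beta)\to1$. The validation block contains no labels, and the size it needs does not depend on the dimension.

## 5 Examples

The following examples are analytical. In each, the classes are $N(\pm\mu,I)$ with $r_1=1/2$, so that $K=1$, $d_*=d$ and $\Delta=|\mu|$. We take $n_l=n/2\to\infty$, and write $w\sim N(\mu,I/n_l)$ for the mean of the presence records.

*Example 1 (small $\gamma$ with nontrivial errors).* Let $d/n\to\infty$ and $\Delta^4=a^2d/n_l$ for a fixed $a>0$. Then $\gamma\to0$. Also $w^T\mu/\Delta^2\to1$ and $n_l|w|^2/d\to1$ in probability. The rule $\operatorname{sign}(w^Tx)$ therefore has GE tending to $\Phi(-a)\in(0,1/2)$, and it is a valid reference in Theorem 4. No inner-product rule has vanishing error here. Indeed, the best one has error $\Phi(-|\Pi\mu|)$, and Lemma 2 gives $E|\Pi\mu|^2\le18\gamma\Delta^2=O(1)$.

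This rule also shows why the two samples must be independent, as they are in Wang and Fang's definition. Their estimation scheme reuses the presence records in both fits, and would give this rule stability one whenever it is nonconstant on the validation set.

*Example 2 (the order $\gamma$ is sharp for $\gamma\le1$).* Let $\Delta\ge1$ and $d\ge2n$. The rule $\hat\phi(x)=\operatorname{sign}\{w^T(x-\mu)\}$ satisfies Definition 1 and bisects the presence class. Its standard deviation $\sigma$ lies in $[\sqrt3/2,1]$. Under $P_1$, its covariance with the unit-variance function $\mu^Tx/\Delta$ is $\sqrt{2/\pi}\,\omega$, where $\omega=w^T\mu/(|w|\Delta)$. Hence (9) in the Appendix gives

$$s-c^2\ge\pi^{-1}\{E(\omega/\sigma)\}^2 .$$

Let $q=n_l\Delta^2/d\ge\gamma/4$. Then $\omega/\sqrt{q/(1+q)}\to1$ in probability, and the negative part of $\omega$ has mean $o(d^{-1/2})$. It follows that

$$s-c^2\ge(1-o(1))\frac{q}{\pi(1+q)} .$$

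So in this model, $s-c^2\to0$ uniformly over inner-product algorithms if and only if $\gamma\to0$.

*Example 3 (the norm cannot be omitted).* In the setting of Example 1, take the distance-based rule

$$\hat\phi(x)=\operatorname{sign}(|x-w|^2-|w|^2-d).$$

With $Z=X-Y\mu$, the argument of the sign equals $|Z|^2-d+o_P(\sqrt d)$. With probability tending to one, $\hat\phi(X)$ therefore equals $\operatorname{sign}(|Z|^2-d)$, which is independent of $Y$. Thus $s\to1$ while the GE tends to $1/2$. Maximizing stability prefers this rule to that of Example 1, whereas Algorithm 1 prefers the latter with probability tending to one.

## 6 Summary

For well-conditioned log-concave classes and small $\gamma$, an inner-product fit is nearly independent, given the label, of any classifier built from other data. Stability of inner-product algorithms then measures squared correlation with the label, and three informative fits determine the prevalence and the GE of arbitrary candidates.

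The results have limits. They do not cover classes made of well-separated subclasses, and the numerical constants are not optimized. They also do not cover the experiments of Wang and Fang, where the sample size exceeds the dimension.

## Appendix: technical proofs

Let $\nu=e^{-U}dz$ be a probability measure with $I\preceq\nabla^2U\preceq KI$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\nu)$, and $|\cdot|$ for the Euclidean or Frobenius norm. For a vector field $\xi$, put $\delta\xi=\nabla U\cdot\xi-\operatorname{div}\xi$. We use four standard facts.

* (F1) $\operatorname{var}_\nu f\le E_\nu|\nabla f|^2$, and the potential of every orthogonal marginal of $\nu$ has Hessian at least $I$ (Brascamp and Lieb, 1976).
* (F2) The covariance matrix of $\nu$ lies between $I/K$ and $I$, by the Cramér–Rao inequality and (F1).
* (F3) For smooth $U$, the functions $\delta\nabla u$ with $u\in C_c^\infty$ are dense among the centered functions in $L^2(\nu)$ (Cordero-Erausquin, Fradelizi and Maurey, 2004).
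* (F4) For smooth $\xi$ with bounded derivatives, integration by parts gives $\|\delta\xi\|^2=E_\nu[\operatorname{tr}\{(\nabla\xi)^2\}+\xi^T\nabla^2U\xi]$. In particular,

$$\|\delta\xi\|^2\le E_\nu|\nabla\xi|^2+KE_\nu|\xi|^2,\qquad \|\delta\nabla u\|^2\ge E_\nu|\nabla^2u|^2+E_\nu|\nabla u|^2.\tag{6}$$

**Lemma 1** *Let $\Pi$ be a random orthogonal projection with $E\Pi\preceq\epsilon I$, where $\epsilon<1$. Write $f_\Pi=E_\nu[f\mid\Pi z]$, and let $\kappa$ be the supremum of $E\|f_\Pi\|^2$ over centered $f$ with $\|f\|=1$. Then:*

*(a) $\kappa\le4K^2\epsilon$.*

*(b) $1-\kappa\ge(1-\epsilon)/K$.*

*(c) Every random function $F$ with $F(z)=F(\Pi z)$ and $E\|F\|^2<\infty$ satisfies $\operatorname{var}_\nu(EF)\le\kappa\,E\operatorname{var}_\nu F$.*

Inequalities like (a) are known for coordinate projections of product measures (the variance drop lemma of Artstein et al., 2004) and for Gaussian measures (see Carlen and Cordero-Erausquin, 2009). We are not aware of (a) under Hessian bounds alone. Part (b) is a variance analogue of the Gibbs sampler bound of Ascolani, Lavenant and Zanella (2024). The combination of (F3) and (F4) is the usual $L^2$ method.

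**Proof of Lemma 1:** Part (c) follows from the definition of $\kappa$. Indeed, for centered $f$ and $F$,

$$\langle f,EF\rangle=E\langle f_\Pi,F\rangle\le\sqrt\kappa\,\|f\|\,(E\|F\|^2)^{1/2}.$$

For (a) and (b), we may assume that $U$ is smooth, with bounded derivatives of each order at least two. To see this, convolve $U$ with a narrow Gaussian kernel and renormalize. The Hessian bounds are preserved, and the density changes by a factor tending uniformly to one. Variances and expected conditional variances, being minima of squared distances, change by such a factor too.

*(a)* First consider fixed projections $\Pi_1,\dots,\Pi_k$ with $\operatorname{avg}\Pi_i\preceq\epsilon I$, where avg is the average over $i$. If $v_i$ lies in the range $V_i$ of $\Pi_i$, then $e\cdot\operatorname{avg}v_i=\operatorname{avg}(\Pi_ie\cdot v_i)$ for every vector $e$. The Cauchy–Schwarz inequality gives

$$|\operatorname{avg}v_i|^2\le\epsilon\operatorname{avg}|v_i|^2.\tag{7}$$

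The same holds for matrices whose columns lie in $V_i$. We claim that centered functions $F_i$ of $\Pi_iz$ satisfy

$$\|\operatorname{avg}F_i\|^2\le4K^2\epsilon S^2,\qquad S^2=\operatorname{avg}\|F_i\|^2.\tag{8}$$

Let $e^{-U_i}$ be the marginal density on $V_i$, and let $\delta_i$ be the corresponding operator. Functions on $V_i$ are regarded as functions of $\Pi_iz$. Differentiating the marginal density gives, on $V_i$,

$$\nabla U_i=E_\nu[\Pi_i\nabla U\mid\Pi_iz],\qquad \nabla^2U_i=E_\nu[\Pi_i\nabla^2U\,\Pi_i\mid\Pi_iz]-\operatorname{cov}_\nu(\Pi_i\nabla U\mid\Pi_iz).$$

Together with (F1), this shows that $I\preceq\nabla^2U_i\preceq KI$ on $V_i$. It also shows that, given $\Pi_iz$, the vector $W_i=\Pi_i\nabla U-\nabla U_i$ has mean zero and covariance at most $(K-1)I$.

By (F3), it suffices to prove (8) for $F_i=\delta_i\nabla u_i$ with $u_i\in C_c^\infty(V_i)$. Put

$$u=\operatorname{avg}u_i,\qquad A^2=\operatorname{avg}E_\nu|\nabla^2u_i|^2,\qquad B^2=\operatorname{avg}E_\nu|\nabla u_i|^2.$$

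Applying (6) to each marginal gives $A^2+B^2\le S^2$. Since $\delta\nabla u_i=F_i+W_i\cdot\nabla u_i$,

$$\operatorname{avg}F_i=\delta\nabla u-R,\qquad R=\operatorname{avg}(W_i\cdot\nabla u_i).$$

By (6) and (7), $\|\delta\nabla u\|^2\le\epsilon(A^2+KB^2)\le K\epsilon S^2$.

The remainder $R$ is centered. With $\alpha=(K+1)/2$, its gradient is

$$\nabla R=(\nabla^2U-\alpha I)\nabla u+\operatorname{avg}\big\{(\alpha I-\nabla^2U_i)\nabla u_i+\nabla^2u_i\,W_i\big\}.$$

By (7), the first term has $L^2$ norm at most $(K/2)\sqrt\epsilon\,B$. The vector in braces lies in $V_i$. Its two summands are orthogonal in $L^2(\nu)$, because $W_i$ is conditionally centered. By (7) again, the second term has squared norm at most

$$\epsilon\{K^2B^2/4+(K-1)A^2\}\le\epsilon K^2S^2/4.$$

Now (F1) gives $\|R\|\le K\sqrt\epsilon\,S$, and (8) follows.

Finally, fix a centered $f$ with $\|f\|=1$. Apply (8) to $k$ independent copies of $(\Pi,f_\Pi)$, with $\epsilon$ replaced by the largest eigenvalue of $\operatorname{avg}\Pi_i$, and let $k\to\infty$. With $\theta=E\|f_\Pi\|^2$, the law of large numbers gives $\|Ef_\Pi\|^2\le4K^2\epsilon\theta$. Since $\theta=\langle f,Ef_\Pi\rangle\le\|Ef_\Pi\|$, we obtain $\theta\le4K^2\epsilon$.

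*(b)* Let $Q=I-\Pi$ and $\bar Q=EQ\succeq(1-\epsilon)I$. By (F3), it suffices to consider $f=\delta\nabla u$ with $u\in C_c^\infty$ and $\|f\|=1$. Put $\xi=Q\bar Q^{-1}\nabla u$, so that $E\delta\xi=f$. The field $\xi$ is tangent to the fibers of $\Pi$. Integration by parts on each fiber shows that $\delta\xi$ is orthogonal to all functions of $\Pi z$.

For every vector $v$, $E|Q\bar Q^{-1}v|^2=v^T\bar Q^{-1}v\le|v|^2/(1-\epsilon)$. The two inequalities in (6) therefore give $E\|\delta\xi\|^2\le K/(1-\epsilon)$. Hence

$$1=\big(E\langle f-f_\Pi,\delta\xi\rangle\big)^2\le\big(1-E\|f_\Pi\|^2\big)\frac K{1-\epsilon}.\qquad\square$$

**Lemma 2** *Suppose Assumption 1 holds and $n\le d_*/2$. Let $\Pi$ be the orthogonal projection onto the span of $T_i=\Sigma^{1/2}X_i$, $i\le n$. Then $E\Pi\preceq\epsilon I$, where $\epsilon/(1-\epsilon)=18K\gamma$.*

**Proof of Lemma 2:** Condition on the labels $y_i$ of the training points. Then $T_i=\Sigma^{1/2}\mu_{y_i}+\Sigma Z_i$, and the joint law of $(Z_1,\dots,Z_n)$ on $\mathbf R^{nd}$ satisfies the same Hessian bounds. Fix a unit vector $e$, and put

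$$p=E|\Pi e|^2,\qquad Q=I-\Pi,\qquad \Psi=\Pi e-pe.$$

Note that $E|\Psi|^2=p(1-p)$.

For $v$ in an orthonormal basis of $\mathbf R^d$, let $\xi_v$ be the affine vector field on $\mathbf R^{nd}$ whose $i$th block is $(e^TT_i)\Sigma v$. Its flow sends every $T_i$ to $\exp(tL)T_i$, where $L=\Sigma^2ve^T$. The $T_i$ are almost surely linearly independent, and the flow preserves this property. Along the flow, $\Pi$ has the bounded derivative $QL\Pi+\Pi L^TQ$.

Differentiate the expectation of $v^T\Psi$ along the flow at $t=0$, holding $p$ fixed. We do this once directly, and once by changing variables and differentiating the density, which has Gaussian tails. Equating the results gives

$$E\big[(v^TQ\Sigma^2v)|\Pi e|^2+(v^T\Pi e)(v^T\Sigma^2Qe)\big]=E\big[(v^T\Psi)\,\delta\xi_v\big].$$

Now sum over $v$. We have $\operatorname{tr}(Q\Sigma^2)\ge d_*-n\ge d_*/2$ and $E|e^T\Pi\Sigma^2Qe|\le\sqrt{p(1-p)}$. The Cauchy–Schwarz inequality yields

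$$\frac{d_*p}2\le\sqrt{p(1-p)}\,\Big\{1+\Big(\sum_vE(\delta\xi_v)^2\Big)^{1/2}\Big\}.$$

By (F2), $E(e^TT_i)^2\le1+\Delta^2$. So (6) gives

$$\sum_vE(\delta\xi_v)^2\le n\{1+K(1+\Delta^2)\}\sum_v|\Sigma v|^2\le2K\gamma d_*^2 .$$

Since $\gamma d_*^2\ge nd_*\ge2$, the expression in braces in the previous inequality is at most $3d_*\sqrt{K\gamma/2}$. Hence $p\le18K\gamma(1-p)$, that is, $p\le\epsilon$. Averaging over the labels completes the proof. $\square$

**Proof of Theorem 1:** Write $x=\mu_y+\Sigma^{1/2}z$, and let $\nu$ be the law of $Z_y$. Since $X_i^Tx=X_i^T\mu_y+T_i^Tz$, the members of $\mathcal G(\mathcal S)$ are the functions of $\Pi z$, with $\Pi$ as in Lemma 2. For centered $f$ of norm one, the supremum in the theorem is therefore $\|f_\Pi\|^2$. Lemmas 1 and 2 give

$$\frac\kappa{1-\kappa}\le\frac{4K^3\epsilon}{1-\epsilon}=\eta,$$

so $\kappa\le\eta/(1+\eta)$. $\square$

**Proof of Theorem 2:** Put $\kappa_0=\eta/(1+\eta)$. Let $F$ be $\hat\phi$ standardized to mean zero and variance one under the law of $X$, with $F=0$ if $\hat\phi$ is almost surely constant. Let $\hat c=\operatorname{corr}(\hat\phi,Y)$. Independence of the two fits gives $s=\operatorname{var}(EF)$. Since $Y$ is binary, the between-class variance of any function $f$ is $t(f)^2$. As $t(EF)=c$ and $t(F)=\hat c$,

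$$s=c^2+\sum_yr_y\operatorname{var}_y(EF),\qquad \sum_yr_y\operatorname{var}_yF\le1-\hat c^2.\tag{9}$$

Applying Lemma 1(c) in each class, we get

$$0\le s-c^2\le\kappa_0E(1-\hat c^2)\le\kappa_0(1-c^2),$$

which is (1). Inequality (3) follows from the two sides of (1).

For (2), let $h_y(x)=P(\hat\phi(x)\ne y)$. The disagreement within class $y$ is

$$2E_y[h_y(1-h_y)]=2e_y(1-e_y)-2\operatorname{var}_yh_y.$$

Lemma 1(c), applied to the indicator of $\{\hat\phi\ne y\}$, and Jensen's inequality give $\operatorname{var}_yh_y\le\kappa_0e_y(1-e_y)$. Averaging over $y$ proves (2). $\square$

**Proof of Theorem 3:** Constants denoted by $C$ or implied by $O(\cdot)$ depend only on $K$. We may assume that $\gamma$ is smaller than such a constant. Then $d\ge1/\gamma$ is large, $\Delta^2\le d$, and $E\Pi\preceq18K\gamma I$ by Lemma 2. Let $X\sim P_y$ have density $e^{-U}$. We replace the norm by the equivalent statistic $\rho(x)=(d+|x|^2)^{1/2}$.

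Let $f_0=f-E_y[f\mid\rho]$, and let $G(\Pi x,\rho)$ be the sign of $E_y[f_0\mid\Pi X,\rho]$, extended by zero off the support. The left side of (4) is $\theta=E\,E_y[f_0G]$. Take $k=\lfloor1/(2\gamma)\rfloor$ independent copies $(\Pi_i,G_i)$, and put $H(x,t)=\operatorname{avg}G_i(\Pi_ix,t)$. Since $|f_0|\le2$ and $f_0$ is orthogonal to functions of $\rho$,

$$\theta\le2E\,E_y|H(X,\rho(X))-h(\rho(X))|\tag{10}$$

for any bounded $h$, which may depend on the $k$ samples.

*Conditioning on a noisy norm.* Let $\tilde\rho=\rho(X)+\zeta$, where $\zeta$ is independent with density proportional to $e^{-\psi(t)}$ and $\psi(t)=(1+t^2)^{1/2}$. From now on $E_y$ also averages over $\zeta$. Given $\tilde\rho=t$, the potential of $X$ is $U(x)+\psi(\rho(x)-t)$, up to a constant. We have

$$|\psi'|\le1,\qquad 0\le\psi''\le1,\qquad |\nabla\rho|\le1,\qquad 0\preceq\nabla^2\rho\preceq d^{-1/2}I .$$

For $d\ge4$, the conditional potential thus has Hessian between $I/2$ and $(K+3/2)I$. After rescaling, Lemma 1 applies to it with $5K$ in place of $K$.

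Choose $h(t)=E_y[H(X,t)\mid\tilde\rho=t]$. As $H$ is an average of $k$ independent functions bounded by one, for every $t$,

$$E\operatorname{var}_y\{H(X,t)\mid\tilde\rho=t\}\le\frac1k+\operatorname{var}_y\{EG(\Pi X,t)\mid\tilde\rho=t\}\le C\gamma,$$

where the last step uses Lemma 1(a) and (c). Therefore

$$E\,E_y|H(X,\tilde\rho)-h(\tilde\rho)|\le C\sqrt\gamma.\tag{11}$$

*Removing the noise.* Fix the $k$ samples and let $V$ be their joint span. Since $kn\le d/2$, the space $V^\perp$ has dimension $d'\ge d/2$. The function $H(x,t)$ depends on $x$ only through its projection $a$ onto $V$. The joint density of $(a,\rho)$ is

$$q(a,t)=\int J_{a,\omega}(t)\,d\omega,\qquad J_{a,\omega}(t)=t\,\ell^{d'-2}e^{-U(a+\ell\omega)},\qquad \ell=(t^2-d-|a|^2)^{1/2},$$

where $\omega$ ranges over the unit sphere of $V^\perp$.

Let $\mathcal A$ be the set of $(a,t)$ with $\ell^2\ge d/(4K)$ and $0<t\le\sqrt{5d}$. The norms of $X$ and of its projection onto $V^\perp$ have variance at most one, by (F1). By (F2), their second moments are at most $2d$ and at least $d/(2K)$, respectively. Chebyshev's inequality shows that $(a,\rho)\notin\mathcal A$ with probability at most $C/d$.

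Within distance one, in the variable $t$, of a point of $\mathcal A$, both $t$ and $\ell$ are of order $\sqrt d$. There $\ell'=t/\ell=O(1)$ and $\ell''=O(d^{-1/2})$. Also $|\nabla U(a+\ell\omega)|=O(\sqrt d)$, because $\nabla U$ is $K$-Lipschitz and $E_y\nabla U=0$. It follows that

$$(\log J_{a,\omega})''=-t^{-2}+(d'-2)\Big(\frac{\ell''}\ell-\frac{\ell'^2}{\ell^2}\Big)-\ell'^2\,\omega^T\nabla^2U\,\omega-\ell''\,\omega\cdot\nabla U=O(1).$$

By the inequality of arithmetic and geometric means, for $(a,t)\in\mathcal A$ and $0\le v\le1$,

$$J_{a,\omega}(t)\le C\{J_{a,\omega}(t+v)+J_{a,\omega}(t-v)\}.$$

Integrate over $\omega$, and over $v$ against the symmetric density of $\zeta$. This gives $q\le C\tilde q$ on $\mathcal A$, where $\tilde q$ is the density of $(a,\tilde\rho)$. The right side of (10) is therefore at most $C$ times the left side of (11), plus $C/d$. Since $1/d\le\gamma$, (4) follows.

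For (5), condition on $\hat\phi$ and take $f=\hat\phi$. The difference of the two covariances is $\sum_yr_yE_y[f_0\hat\phi^*]$, with $f_0$ defined separately in each class. Since $|E_y[f_0\hat\phi^*]|\le E_y|E_y[f_0\mid\Pi X,\rho]|$, (4) applies. $\square$

**Proof of Theorem 4:** Let $b=2r_1-1$ and $Y^\circ=(Y-b)/\sqrt{1-b^2}$. The third moment of $Y^\circ$ is $\tau=-2b/\sqrt{1-b^2}$, so $b=-\tau/\sqrt{4+\tau^2}$. A classifier $f$ with mean $m(f)$ decomposes as

$$f=m(f)+t(f)Y^\circ+\varepsilon_f,$$

where $\varepsilon_f$ has mean zero in each class. Hence

$$GE(f)=\tfrac12\big\{1-b\,m(f)-\sqrt{1-b^2}\,t(f)\big\}.$$

Write $t_j=t(g_j)$ and $\varepsilon_j=\varepsilon_{g_j}$. On $\mathcal E_\beta$, Step 4 returns exactly $r_1$ and $GE(f_\lambda)$ if its inputs $\hat C_{ij},\hat C_{123},\hat m_\lambda,\hat H_\lambda$ take the ideal values

$$t_it_j,\qquad t_1t_2t_3\tau,\qquad m(f_\lambda),\qquad t(f_\lambda)t_1 .$$

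These values are bounded by 2 in absolute value, since $|t(f)|\le\sqrt{1-b^2}$. Let $\Xi$ be the largest absolute difference between an input and its ideal value.

We first compare the population moments with the ideal values.

* The covariance of $g_i$ and $g_j$ differs from $t_it_j$ by $\sum_yr_y\operatorname{cov}_y(g_i,g_j)$. By Theorem 1, $E|\operatorname{cov}_y(g_i,g_j)|\le\sqrt\eta$.
* The same decomposition applies to $f_\lambda$ and $g_1$. Bounding a maximum by a root sum of squares gives $E\max_\lambda|\operatorname{cov}_y(f_\lambda,g_1)|\le\sqrt{M\eta}$.
* In the expansion of $\prod_j(t_jY^\circ+\varepsilon_j)$, the terms with one residual have mean zero. Each term with two residuals contributes a combination of the $\operatorname{cov}_y(g_i,g_j)$, with coefficients bounded by $r_y|y-b|/\sqrt{1-b^2}\le1/2$. The last term contributes $\sum_yr_y\operatorname{cov}_y(\varepsilon_1\varepsilon_2,g_3)$. Theorem 1 applies to it with $f=\varepsilon_1\varepsilon_2$, whose variance in each class is at most 4.

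The absolute values of these differences do not change when the sign of a reference is reversed. The signs may therefore be chosen from shared data.

Given the classifiers, the inputs are polynomials in $O(M)$ sample means of bounded variables. Hoeffding's maximal inequality bounds their largest sampling error, in expectation, by a constant times $\sqrt{\log(2M)/N}$. Thus, for an absolute constant $C$,

$$E\,\Xi\le C\big\{\sqrt{M\eta}+\sqrt{\log(2M)/N}\big\}.$$

On the bounded convex set of inputs with all $\hat C_{ij}\ge\beta^2/2$, each output of Step 4 is Lipschitz, with a constant depending only on $\beta$. On $\mathcal E_\beta\cap\{\Xi\le\beta^2/2\}$, every estimation error is therefore at most a constant times $\Xi$. If $\Xi>\beta^2/2$, every error is at most $1\le2\Xi/\beta^2$. This proves the first bound. The second follows from

$$GE(f_{\hat\lambda})-\min_\lambda GE(f_\lambda)\le2\max_\lambda\big|\widehat{GE}_\lambda-GE(f_\lambda)\big|.\qquad\square$$
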